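\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\Rightarrow}
\newcommand{\ds}[1]{\hat{#1}^n}
\newcommand{\lyp}{\mathcal{L}}
\newcommand{\gen}{\mathcal{G}}

\title{A Short Proof of the Diffusion Limit for a Markovian Two-Layered Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an open network of many-server nodes whose busy servers share one CPU. Arrivals are Poisson, service requirements are exponential, routing is Markovian, and there is a single bottleneck. Vlasiou, Zhang, Zwart and van der Mei stated that, if the network starts empty, its scaled queue length vector converges in heavy traffic to a piecewise linear function of a one-dimensional reflected Brownian motion. We give a short proof of this theorem for any number of nodes. It rests on one explicit Lyapunov function, whose drift is minus a sum of squares. Deviations from the invariant manifold are then exponentially unlikely at every fixed time, and state-space collapse follows from a union bound. No fluid limit theorem is needed. For stable systems, the same estimate gives the heavy-traffic limit of the steady-state distribution.
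\end{abstract}

\section{Introduction}

A request to an application server typically passes through several thread-pools. It competes for a thread in each pool, and the active threads of all pools compete in turn for the processor. Delays are therefore produced by two layers of contention at once.

Vlasiou, Zhang, Zwart and van der Mei \cite{VZZM} model the first layer as a network of $J$ many-server nodes, and the second as a CPU that is divided equally among the busy servers. Their main result \cite[Theorem~2]{VZZM} is a diffusion limit for the Markovian network with a single bottleneck. It says that in heavy traffic the workload of the CPU determines all $J$ queue lengths, a form of \textsl{state-space collapse} (SSC). The proof is omitted in \cite{VZZM}. It is said to follow the technique of Bramson \cite{Bramson}, and the convergence of the fluid model that this technique requires is argued only for $J=2$.

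For $J=1$ the model is the limited processor sharing queue. Its diffusion limit with general job sizes is due to Zhang, Dai and Zwart \cite{ZDZ}, and its steady state is treated by Zhang and Zwart \cite{ZZ}. The closest earlier proof is that of Aveklouris, Vlasiou, Zhang and Zwart \cite{AVZZ}, who consider two nodes and allow general distributions under head-of-the-line service. They follow the program of Bramson \cite{Bramson} and Williams \cite{Williams}. A time change makes the fluid model piecewise linear. The model is then studied in four regions of the plane, with separate cases for workloads below, at and above a critical level. Finally, its uniform convergence is transferred to the stochastic network by the methods of \cite{Bramson}. This analysis uses the fact that, for two nodes, conservation of work leaves a one-dimensional equation. We know of no published proof for general $J$.

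Here we prove the theorem of \cite{VZZM} for every $J$ and every open routing matrix, under the Markovian and single-bottleneck assumptions made there. The main observation is that, once the number of busy servers at each node is divided by the load of that node, the drift of the network averages these ratios along a weighted graph in which inflow equals outflow at every vertex. This gives a single Lyapunov function on the whole state space. Its gradient is bounded and Lipschitz, so it can be applied directly to the Markov chain. We solve no differential equation, distinguish no regions, and take no fluid limit. The only heavy-traffic input is the classical limit for the workload of a single-server queue, which is also the starting point in \cite{VZZM}.

The tools have well-known origins. Weighted sums of integrals of the nonlinearities were used as Lyapunov functions by Persidskii \cite{Persidskii}, and are familiar in nonlinear consensus problems \cite{Andreasson,LimAhn}. Subtracting the least value that is compatible with the current workload is a device of Kelly and Williams \cite{KW}. The exponential drift bound is Hajek's \cite{Hajek}. Eryilmaz and Srikant \cite{ES} used it to prove SSC in steady state, and Wang {\em et al.}\ \cite{WMSY} developed that approach for bandwidth sharing with phase-type file sizes. Shah, Tsitsiklis and Zhong \cite{STZ} used drift estimates to strengthen a process-level SSC result. Our contribution is the Lyapunov function and drift identity for the layered network, and the short route from them to the theorem. All estimates are proved below.

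Section~\ref{sec:model} fixes the model and the notation. Section~\ref{sec:fluid} constructs the Lyapunov function. The diffusion limit is stated and proved in Section~\ref{sec:ssc}, and its steady-state version in Section~\ref{sec:steady}. We close in Section~\ref{sec:conclusion} with comments on the assumptions.

\section{Model description}\label{sec:model}

We keep the notation of \cite{VZZM}. Vectors are columns, $x^T$ is the transpose of $x$, and $e_i$ is the $i$th unit vector. We write $|x|=\max_i|x_i|$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

Node $i\in\{1,\ldots,J\}$ has $K_i>0$ servers and an external Poisson stream of jobs with rate $\lambda_i\ge0$. Each visit to node $i$ requires an exponential amount of service with mean $\beta_i=1/\mu_i$. The job then moves to node $j$ with probability $p_{ij}$, or leaves with probability $p_{i0}=1-\sum_{j=1}^Jp_{ij}$. Arrival streams, service requirements and routing decisions are independent. The network is open, meaning that $I-P$ is invertible, where $P=(p_{ij})_{i,j=1}^J$. The CPU has speed one. When the vector of queue lengths is $x\ne0$, node $i$ receives the share
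\[
R_i(x)=\frac{x_i\wedge K_i}{B(x)},\qquad B(x)=\sum_j (x_j\wedge K_j),
\]
and we set $R_i(0)=0$.

Let $T_i$ be the total service that a job entering node $i$ needs before it leaves the network. This variable is of phase type, so its moment generating function is finite near zero. Denote its first two moments by $\tau_i>0$ and $\tau_i^{(2)}$. The vector $\gamma$ of total arrival rates and the vector $\tau$ are determined by
\begin{equation}\label{eq:traffic}
\gamma=\lambda+P^T\gamma,\qquad \tau=\beta+P\tau .
\end{equation}
As in \cite{VZZM}, where the definition of a bottleneck divides by $\gamma_i$, every node is in use: $\gamma_i>0$. The load of node $i$ is $\rho_i=\gamma_i\beta_i$, and the total load is $\rho=\sum_i\rho_i=\lambda^T\tau$.

Let $X(t)$ be the vector of queue lengths, including jobs in service. Let $W(t)$ be the workload, that is, the service still owed to the jobs present, future visits included. Since the CPU works whenever a job is present, $W$ is the workload of an $M/PH/1$ queue. Its job size $S$ is distributed as $T_i$ with probability proportional to $\lambda_i$.

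\section{Fluid analysis and invariant points}\label{sec:fluid}

From now on the parameters $(\lambda,\mu,P,K)$ are critical, with node~1 as the only bottleneck:
\begin{equation}\label{eq:critical}
\rho=1,\qquad \kappa:=\frac{K_1}{\rho_1}<\frac{K_i}{\rho_i}\quad(i\ge2).
\end{equation}
The fluid model is $\bar X'=\Psi(\bar X)$, where
\[
\Psi_i(x)=\lambda_i-\mu_iR_i(x)+\sum_jp_{ji}\mu_jR_j(x).
\]
We will need only the vector field $\Psi$, and not its trajectories.

Define the critical workload $w^*=\kappa\sum_i\tau_i\rho_i$ and, for $s,w\ge0$, the bounded nondecreasing Lipschitz functions
\[
u_i(s)=\frac{s\wedge K_i}{\rho_i},\qquad v(w)=\kappa\,\frac{w\wedge w^*}{w^*}.
\]
In this notation, the lifting map $\Delta:\R_+\to\R_+^J$ of \cite{VZZM} is
\begin{align*}
\Delta_1(w)&=\rho_1v(w)+(w-w^*)^+/\tau_1,\\
\Delta_i(w)&=\rho_iv(w),\qquad i\ge2.
\end{align*}
It is continuous and piecewise linear, and its range is the invariant manifold. Let $C_\Delta$ be its Lipschitz constant. The definitions and \eqref{eq:critical} give
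\begin{equation}\label{eq:lift}
\tau^T\Delta(w)=w,\qquad u_i(\Delta_i(w))=v(w)\quad\text{for all }i.
\end{equation}
We measure the deviation of $x\in\R_+^J$ from the manifold by
\[
d(x)=|x-\Delta(\tau^Tx)|.
\]

\subsection{Drift towards the invariant points}

Our Lyapunov function is
\begin{equation}\label{eq:L}
\lyp(x)=\sum_i\tau_i\int_0^{x_i}u_i(s)\,ds-\int_0^{\tau^Tx}v(s)\,ds .
\end{equation}
Its partial derivatives are
\begin{equation}\label{eq:grad}
\partial_i\lyp(x)=\tau_i\xi_i,\qquad \xi_i:=u_i(x_i)-v(\tau^Tx),
\end{equation}
so $\nabla\lyp$ is bounded and Lipschitz on $\R_+^J$.

\begin{prop}[Lyapunov function]\label{prop:lyap}
Under \eqref{eq:critical}, there are constants $0<c_1\le C_1$ such that, for all $x\in\R_+^J$,
\begin{gather}
c_1\,(d(x)\wedge1)^2\le\lyp(x)\le C_1\,d(x),\label{eq:size}\\
\nabla\lyp(x)^T\Psi(x)\le-c_1\,(d(x)\wedge1)^2.\label{eq:drift}
\end{gather}
\end{prop}

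\begin{proof}
Put $y=\Delta(\tau^Tx)$ and $z=x-y$. By \eqref{eq:lift},
\[
\tau^Tz=0,\qquad \xi_i=u_i(x_i)-u_i(y_i).
\]
Also by \eqref{eq:lift}, $\nabla\lyp$ vanishes along the path $\Delta$, which starts at the origin. Hence $\lyp(y)=0$, and the upper bound in \eqref{eq:size} holds because $\nabla\lyp$ is bounded. If $z=0$, all terms in \eqref{eq:size} and \eqref{eq:drift} vanish. We may thus assume $z\ne0$, which implies $x\neq0$ and $J\ge2$.

\emph{Lower bound.} Since $\tau^Tz=0$, there is an index $m\ge2$ with $|z_m|\ge c\,d(x)$, where $c>0$ depends only on $\tau$. Let
\[
g=\min_{i\ge2}(K_i-\kappa\rho_i)>0,\qquad r=|z_m|\wedge g,
\]
so that $r\ge(c\wedge g)(d(x)\wedge1)$. As $y_m\le K_m-g$ and $\rho_m\le1$,
\begin{equation}\label{eq:slope}
|u_m(s)-u_m(y_m)|\ge|s-y_m|\wedge g,\qquad s\ge0.
\end{equation}
Since $\lyp(y)=0$, $\tau^Tz=0$, and $u_i(y_i)$ does not depend on $i$,
\[
\lyp(x)=\sum_i\tau_i\int_{y_i}^{x_i}\big(u_i(s)-u_i(y_i)\big)\,ds .
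\]
Each term is nonnegative because $u_i$ is nondecreasing, and the $m$th term is at least $\tau_mr^2/2$ by \eqref{eq:slope}. This gives the lower bound in \eqref{eq:size}.

\emph{Drift.} Introduce the nonnegative weights
\[
q_{ij}=\tau_i(\lambda_i\rho_j+\gamma_jp_{ji}).
\]
By \eqref{eq:traffic} and $\sum_j\rho_j=\lambda^T\tau=1$, their row and column sums agree:
\begin{equation}\label{eq:balance}
\begin{aligned}
\textstyle\sum_jq_{ij}&=\tau_i\big(\lambda_i+(P^T\gamma)_i\big)=\tau_i\gamma_i,\\
\textstyle\sum_iq_{ij}&=\gamma_j\big(\beta_j+(P\tau)_j\big)=\tau_j\gamma_j.
\end{aligned}
\end{equation}
Write $u_j$ for $u_j(x_j)$. Then $B(x)=\sum_j\rho_ju_j$ and $B(x)\mu_jR_j(x)=\gamma_ju_j$, so
\[
B(x)\tau_i\Psi_i(x)=\sum_jq_{ij}u_j-\tau_i\gamma_iu_i=\sum_jq_{ij}(\xi_j-\xi_i).
\]
Multiply by $\xi_i$, sum over $i$, and use
\[
2\xi_i(\xi_j-\xi_i)=\xi_j^2-\xi_i^2-(\xi_i-\xi_j)^2 .
\]
The terms $\xi_j^2-\xi_i^2$ cancel by \eqref{eq:balance}, which leaves
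\begin{equation}\label{eq:squares}
\nabla\lyp(x)^T\Psi(x)=-\frac1{2B(x)}\sum_{i,j}q_{ij}(\xi_i-\xi_j)^2 .
\end{equation}
One term of this sum is enough. Since $\tau^Tz=0$, some $z_{m'}$ has the opposite sign to $z_m$, and then $\xi_m\xi_{m'}\le0$ by monotonicity. Thus $|\xi_m-\xi_{m'}|\ge|\xi_m|\ge r$ by \eqref{eq:slope}. Fix a node $k$ with $\lambda_k>0$. For $j=m$ or $j=m'$ we have $|\xi_k-\xi_j|\ge r/2$, and $q_{kj}\ge\tau_k\lambda_k\rho_j$. Therefore
\[
\nabla\lyp(x)^T\Psi(x)\le-\frac{\tau_k\lambda_k\min_j\rho_j}{8\sum_jK_j}\,r^2,
\]
which gives \eqref{eq:drift}.
\end{proof}

\noindent{\bf Example:} For two nodes in tandem ($\lambda_2=0$ and $p_{12}=p_{20}=1$) we find $q_{12}=q_{21}=\rho_2$. The right-hand side of \eqref{eq:squares} is then $-\rho_2(u_1-u_2)^2/B(x)$.

\smallskip
We add two comments that are not used later. First, a fluid solution with $\bar X(0)\ne0$ keeps $\tau^T\bar X$ constant, and along it $\lyp'\le-c_1((\lyp/C_1)\wedge1)^2$. It therefore converges to $\Delta(\tau^T\bar X(0))$, for every $J$, as asserted in \cite[Proposition~3]{VZZM}.

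Second, the quadratic function $z^T(I-P^T)^{-1}z$ proposed in \cite{VZZM} cannot replace \eqref{eq:L} in general. Take $J=3$, $P=0$, $\beta=(1,30,181)^T$, $\rho_i=1/3$ and $K=(9,10,10)^T$. At $x=(3,8,1)^T$ we have $z=(1,6,-1)^T$, and the derivative of that function along the fluid model is $\frac16(1-\frac45-\frac3{181})>0$.

\section{State-space collapse in heavy traffic}\label{sec:ssc}

Consider networks indexed by $n$, all with the same $\mu$ and $P$, such that for some real $\theta$
\begin{equation}\label{eq:HT}
\lambda^n\to\lambda,\quad \rho^n=\tau^T\lambda^n=1-\theta/n,\quad K_i^n=nK_i .
\end{equation}
No rate of convergence is required of the individual $\lambda_i^n$. Set
\[
\ds X(t)=X^n(n^2t)/n,\qquad \ds W(t)=W^n(n^2t)/n .
\]
For processes, $\dto$ denotes weak convergence in the Skorokhod $J_1$ topology on $[0,\infty)$.

If the systems start empty, the classical single-server limit reads
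\begin{equation}\label{eq:RBM}
\ds W\dto W^*,
\end{equation}
where $W^*$ is a reflected Brownian motion started at $0$, with drift $-\theta$ and variance $\sigma^2=\lambda^T\tau^{(2)}=\E[S^2]/\E[S]$. To recall why, let $A_1,\ldots,A_J$ be independent unit-rate compound Poisson processes, where $A_i$ has jumps distributed as $T_i$. Then $\ds W$ is distributed as the one-dimensional reflection of
\[
\frac1n\sum_i\big(A_i(\lambda_i^nn^2t)-\tau_i\lambda_i^nn^2t\big)-\theta t .
\]
By Donsker's theorem this process converges to a Brownian motion with the stated parameters, and the reflection map is continuous; see \cite{Whitt}.

The following theorem contains \cite[Theorem~2]{VZZM}.

\begin{thm}[Diffusion limit]\label{thm:main}
Assume \eqref{eq:critical} and \eqref{eq:HT}, and let $X^n(0)=0$. Then, for every $H>0$,
\begin{equation}\label{eq:SSC}
\sup_{t\le H}\big|\ds X(t)-\Delta(\ds W(t))\big|\to0\quad\text{in probability},
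\end{equation}
and $(\ds W,\ds X)\dto(W^*,\Delta(W^*))$.
\end{thm}

We derive it from an estimate at a single time.

\begin{prop}[Collapse at a fixed time]\label{prop:fixed}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon>0$ there are $a>0$ and $n_0$ such that, for all $n\ge n_0$ and all $t\ge0$,
\[
\pr\Big(\big|\ds X(t)-\Delta(\ds W(t))\big|>\varepsilon\big(1+\ds W(t)\big)\Big)\le4e^{-an}.
\]
\end{prop}

\begin{proof}
Fix $\delta\in(0,1/2]$ with $(1+2C_\Delta)\delta\le\varepsilon$.

\emph{Step 1: the queue lengths are close to the manifold.} The Markov chain $Y(t)=X^n(t)/n$ jumps from $x$ to $x+\ell/n$, where $\ell$ equals $e_i$, $e_j-e_i$ or $-e_i$. The respective rates $\nu_\ell(x)$ are $\lambda_i^n$, $\mu_iR_i(x)p_{ij}$ and $\mu_iR_i(x)p_{i0}$. Their sum is at most a constant $\Lambda$ that does not depend on $n$ or $x$, and
\[
\sum_\ell\nu_\ell(x)\,\ell=\Psi(x)+\lambda^n-\lambda .
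\]
Let $f=e^{\alpha n\lyp}$ with $\alpha\in(0,1]$. Because $\nabla\lyp$ is bounded and Lipschitz, every jump of positive rate satisfies
\[
\frac{f(x+\ell/n)}{f(x)}-1=\alpha\,\nabla\lyp(x)^T\ell+O(\alpha^2+\alpha/n),
\]
uniformly in $x$, $n$ and $\alpha$. By \eqref{eq:drift}, the generator $\gen$ of $Y$ therefore satisfies
\begin{equation}\label{eq:generator}
\frac{\gen f}{\alpha f}\le-c_1(d\wedge1)^2+C_2\Big(\alpha+\frac1n+|\lambda^n-\lambda|\Big),
\end{equation}
where $C_2$ does not depend on $x$, $n$ or $\alpha$.

Put $\eta=c_1\delta^2/(2C_1)<1$ and $b=c_1\eta^2/2$. Choose $\alpha$ and $n_0$ so that the last term of \eqref{eq:generator} is at most $b$ for $n\ge n_0$. Let $M=e^{\alpha nc_1\delta^2/2}$. Where $d\ge\eta$, we have $\gen f\le-\alpha bf$. Where $d<\eta$, we have $\gen f\le\alpha bf$, and also $f\le M$ by \eqref{eq:size}. In both cases
\[
\gen f\le\alpha b\,(2M-f).
\]
The function $\phi(t)=\E f(Y(t))$ is finite and has derivative $\E\,\gen f(Y(t))$, since each jump changes $f$ by a bounded factor and the number of jumps is dominated by a Poisson process. Thus $\phi'\le\alpha b(2M-\phi)$ and $\phi(0)=1$, so $\phi\le2M$ at all times. By \eqref{eq:size}, $f\ge M^2$ wherever $d>\delta$. Markov's inequality at time $n^2t$ now gives
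\begin{equation}\label{eq:step1}
\pr\big(d(\ds X(t))>\delta\big)\le2/M=2e^{-\alpha c_1\delta^2n/2}.
\end{equation}

\emph{Step 2: the workload is close to $Z:=\tau^T\ds X(t)$.} Service requirements are memoryless, and the past reveals nothing about future visits. Hence, given $X^n(t)$, the workload $W^n(t)$ is a sum of independent variables, of which $X_i^n(t)$ are distributed as $T_i$. Since $\log\E e^{s(T_i-\tau_i)}=O(s^2)$ as $s\to0$, we can fix $s>0$ such that $\E e^{\pm s(T_i-\tau_i)}\le e^{s\delta\tau_i}$ for all $i$ and both signs. Multiplying over the jobs present, we get
\[
\E\big[e^{\pm sn(\ds W(t)-Z)}\,\big|\,\ds X(t)\big]\le e^{sn\delta Z}.
\]
By the conditional Markov inequality,
\begin{equation}\label{eq:step2}
\pr\big(|\ds W(t)-Z|>\delta(1+Z)\big)\le2e^{-s\delta n}.
\end{equation}

Outside the events in \eqref{eq:step1} and \eqref{eq:step2} we have $1+Z\le2(1+\ds W(t))$, because $\delta\le1/2$. Consequently
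\begin{align*}
\big|\ds X(t)-\Delta(\ds W(t))\big|&\le d(\ds X(t))+C_\Delta|Z-\ds W(t)|\\
&\le(1+2C_\Delta)\,\delta\,\big(1+\ds W(t)\big).
\end{align*}
The proposition follows with $a=(\alpha c_1\delta^2/2)\wedge(s\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $H$ to be an integer. Divide $[0,H]$ into $Hn^5$ intervals of length $n^{-5}$. The jump rate of $\ds X$ is at most $\Lambda n^2$, so the probability that some interval contains two or more jumps is at most
\[
Hn^5(\Lambda n^{-3})^2=H\Lambda^2/n .
\]
For fixed $\varepsilon>0$ and $n\ge n_0$, the probability that the event in Proposition~\ref{prop:fixed} occurs at some grid point is at most $4(Hn^5+1)e^{-an}$. Both bounds tend to zero.

Suppose that neither of these events occurs. For each $t\le H$, one of the two endpoints $t'$ of an interval containing $t$ is such that $\ds X$ is constant between $t$ and $t'$. No job arrives in between, so $\ds W$ changes there at rate at most $n$, and $|\ds W(t)-\ds W(t')|\le n^{-4}$. The supremum in \eqref{eq:SSC} is then at most
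\[
\varepsilon\Big(1+\sup_{t\le H}\ds W(t)\Big)+C_\Delta n^{-4}.
\]
The variables $\sup_{t\le H}\ds W(t)$ are tight by \eqref{eq:RBM}, and $\varepsilon$ is arbitrary. This proves \eqref{eq:SSC}. Finally, \eqref{eq:RBM} and the continuity of $\Delta$ give $(\ds W,\Delta(\ds W))\dto(W^*,\Delta(W^*))$, and by \eqref{eq:SSC} we may replace $\Delta(\ds W)$ by $\ds X$.
\end{proof}

\section{Steady-state performance approximations}\label{sec:steady}

The approximations in \cite{VZZM} rely on exchanging the limits $n\to\infty$ and $t\to\infty$, a step whose details are omitted there. It follows at once from Proposition~\ref{prop:fixed}, because that bound is uniform in $t$.

Let $\theta>0$. The process $(\ds W,\ds X)$ regenerates whenever the system empties. Up to scaling, its cycles are those of a stable $M/PH/1$ queue, so their length has a density and a finite mean. Hence the process has a limit in distribution $(\ds W(\infty),\ds X(\infty))$ as $t\to\infty$; see \cite[Chapter~VI]{Asmussen}.

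\begin{cor}[Steady state]
Assume \eqref{eq:critical} and \eqref{eq:HT} with $\theta>0$. Then $\ds X(\infty)\dto\Delta(W^*(\infty))$, where $W^*(\infty)$ is exponential with mean $\sigma^2/(2\theta)$.
\end{cor}

\begin{proof}
By the Pollaczek--Khinchine formula, for $s>0$,
\[
\E e^{-s\ds W(\infty)}=\frac{(1-\rho^n)s/n}{s/n-\sum_i\lambda_i^n(1-\E e^{-sT_i/n})}.
\]
A second-order expansion shows that this tends to $\theta/(\theta+\sigma^2s/2)$, so $\ds W(\infty)\dto W^*(\infty)$. The event in Proposition~\ref{prop:fixed} is defined by an open set, so the bound also holds at $t=\infty$ by the portmanteau theorem. Thus $\ds X(\infty)-\Delta(\ds W(\infty))\to0$ in probability, and the claim follows from the continuity of $\Delta$.
\end{proof}

As an illustration, consider the delay probability at the bottleneck. Conditioning on the first visit gives $\tau_i^{(2)}=2\beta_i\tau_i+(P\tau^{(2)})_i$, and so
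\[
\sigma^2=\gamma^T(I-P)\tau^{(2)}=2\sum_i\rho_i\tau_i=2w^*/\kappa .
\]
Since $\Delta_1$ is strictly increasing and $\Delta_1(w^*)=K_1$, we obtain
\[
\pr\big(\ds X_1(\infty)\ge K_1\big)\to\pr\big(W^*(\infty)\ge w^*\big)=e^{-\theta K_1/\rho_1},
\]
in agreement with the approximation proposed in \cite{VZZM}.

\section{Concluding remarks}\label{sec:conclusion}

The separation of time scales comes from the balance relation \eqref{eq:balance}. Its two lines are the traffic equations of the first layer and the equations for the mean remaining work at the second. Uniqueness of the bottleneck enters only through the gap $g>0$. With several bottlenecks the identity \eqref{eq:squares} remains true, but $\lyp$ then vanishes on a set of dimension greater than one and no longer controls $d$.

The Markovian assumptions are used in both steps of the proof of Proposition~\ref{prop:fixed}. Our argument therefore does not replace \cite{ZDZ} or \cite{AVZZ} for general distributions, and it does not address the extension to general job sizes that is suggested on heuristic grounds in \cite{VZZM}.

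\end{document}
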